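# Small Representations Cannot Approximate Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits a representation of a probability measure must have if Wasserstein distances are to be estimated from it. The encoder and decoder are arbitrary randomized maps, and the decoder sees the second measure in full. For measures on the $n=2^d$ vertices of the cube, we prove that every constant approximation factor requires $n^{1-o(1)}$ bits. This holds for every $\mathcal W_p$, with either the Hamming or the Euclidean ground distance. The exponent is optimal, since listing the weights takes $O(n\log n)$ bits. The previous lower bound was logarithmic in $n$. We also show that representations of polylogarithmic size approximate $\mathcal W_1$ over the Hamming cube no better than $\Omega(\log n/\log\log n)$, which is optimal up to the factor $\log\log n$. Finally, polynomial size is necessary already in $\mathbb R^3$, where every constant approximation of $\mathcal W_2$ requires $n^{1/2-o(1)}$ bits.

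## 1. Introduction

Documents, shapes and cell populations often reach a learning algorithm as weighted point clouds, and optimal transport is a standard way to compare them (Kusner et al., 2015). Storing every cloud and solving a transport problem for every pair is expensive. A common remedy is to pass each cloud once through an *encoder*, keep only its short output, and let a *decoder* estimate distances from it.

There are many such constructions. They include Siamese networks (Courty et al., 2018), other neural approximations of the distance (Chen and Wang, 2023; He, 2026), transformer autoencoders (Haviv et al., 2024), and summaries of one-dimensional projections (Akbari et al., 2026).

Metric embedding theory shows that distortion is unavoidable when the decoder is the Euclidean or $\ell_1$ distance between codes (Khot and Naor, 2006; Naor and Schechtman, 2007; Andoni et al., 2018; Gartland et al., 2026). A trained decoder, however, need not be a norm. We therefore ask whether *any* encoder and decoder can preserve Wasserstein distances up to a constant factor while substantially compressing the data.

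### 1.1 What Short Codes Are Known to Achieve

This is the *sketching* problem for transport distances. For $\mathcal W_1$ over $n$ ground points, tree embeddings and random projections give an $O(\log n)$ approximation with polylogarithmically many bits (Charikar, 2002; Fakcharoenphol et al., 2004; Indyk, 2006). Chen et al. (2022) give refinements in high dimension.

Longer codes can do better. On the planar grid, $n^{\gamma}$ bits give an $O(1/\gamma)$ approximation for every $\gamma>0$ (Andoni et al., 2009). For the related minimum spanning tree problem, $n^\gamma$ bits give a constant approximation even in high dimension (Chen et al., 2023). One might expect the same for high-dimensional transport.

The known lower bounds leave ample room for this. Andoni et al. (2008) showed that approximation $D$ on the Hamming cube requires $\Omega(\log n/D)$ bits. Constant size with constant approximation is impossible for planar $\mathcal W_1$ (Andoni et al., 2015) and for $\mathcal W_2$ over $\mathbb R^3$ (Andoni et al., 2016). To our knowledge, no superlogarithmic bound was known for large constant $D$. The optimal size on the cube was thus undetermined between $\log n$ and $n\log n$.

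### 1.2 Summary of Contributions

Our first theorem determines this size: it is $n^{1-o(1)}$ for every constant $D$. In particular, the planar trade-off between size and accuracy has no high-dimensional analogue.

Our second theorem lets $D$ grow with $n$. It shows that tree embeddings are nearly optimal among all representations of polylogarithmic size.

Our third theorem transfers polynomial lower bounds to three-dimensional point clouds, for every $p>1$.

## 2. Geometric Background

### 2.1 Histograms and Transport Distances

Let $(\mathcal X,d_{\mathcal X})$ be a metric space with $n$ points. For $1\le p<\infty$, the quantity $\mathcal W_p(\mu,\nu)^p$ is the minimum of $\mathbb E\,d_{\mathcal X}(X,Y)^p$ over all couplings $(X,Y)$ of $\mu$ and $\nu$.

We write $\mathcal H(\mathcal X)$ for the set of probability measures on $\mathcal X$ whose weights are multiples of $n^{-4}$. Each is described by $O(n\log n)$ bits, so our lower bounds do not come from high numerical precision. For $1\le r<\infty$, let $\mathcal Q^d_r$ be $\{0,1\}^d$ with the $\ell_r$ distance.

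### 2.2 A Quotient of the Cube

Following Khot and Naor (2006), we work in a quotient of the cube by a linear code. Fix $\kappa\in(0,1/4]$, and let $\delta\in(0,1/2)$ have binary entropy $\kappa$. A Hamming ball of radius $\delta d$ has at most $2^{\kappa d}$ points. Put $k=\lceil(1-\kappa)d\rceil$. Choosing rows greedily gives a binary $k\times d$ matrix $\pi$ in which every nontrivial combination of rows has weight greater than $\delta d$. Set
$$
V=\mathbb F_2^k,\qquad N=|V|,\qquad \rho(x,y)=\min\{\|c\|_1: c\in\{0,1\}^d,\ \pi c=x+y\}.
$$
Then $\rho$ is a graph metric of diameter at most $d$, and its balls of radius $\delta d$ have at most $2^{\kappa d}$ points.

For $\varepsilon\in(0,1/2)$, a *short step* is the random element $g=\pi c$, where $c$ has independent Bernoulli$(\varepsilon)$ coordinates. It satisfies
$$
\mathbb E\rho(0,g)\le\varepsilon d,\qquad 0\le \widehat g(\chi):=\mathbb E(-1)^{\langle\chi,g\rangle}\le\lambda:=e^{-2\varepsilon\delta d}\quad(\chi\in V\setminus\{0\}), \tag{1}
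$$
because $\widehat g(\chi)=(1-2\varepsilon)^{\|\pi^\top\chi\|_1}$.

Fix $\alpha\in(0,1]$. For $\sigma\in\mathbb Z^V$, write $|\sigma|=\sum_x|\sigma_x|$ and define the seminorm
$$
\|\sigma\|_{\rm tr}=\sup\Big\{\sum_x\varphi(x)\sigma_x:\ \varphi(0)=0,\ |\varphi(x)-\varphi(y)|\le\rho(x,y)^\alpha\Big\}.
$$
By Kantorovich duality, this is the $\rho^\alpha$-cost of moving the positive part of $\sigma$ to its negative part, with any imbalance settled at $0$. The coordinate vector $\mathbf 1_x$ has seminorm at most $d^\alpha$.

### 2.3 Signed Graphs

A *signed graph* is a finite graph $G=(U,E)$ with a map $\operatorname{sgn}:U\to\{\pm1\}$ that gives opposite signs to adjacent vertices. The *$R$-neighborhood* of a tuple of vertices is the subgraph induced by all vertices within distance $R$ of the tuple. Isomorphisms of neighborhoods must preserve signs and send tuple to tuple.

Two signed graphs are *$R$-twins* if they have the same number of edges, both have girth greater than $2R+1$, and some bijection of their vertices preserves the isomorphism type of the $R$-neighborhood.

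We add sets by symmetric difference. For $z\subseteq E$, the boundary $\partial z$ is the set of vertices of odd degree in $z$.

## 3. The Encoder–Decoder Model

**Definition 1 (Representation).** Let $s\ge1$ be an integer. An *$s$-bit representation with distortion $D$* is a random pair of maps
$$
\operatorname{Enc}:\mathcal H(\mathcal X)\to\{0,1\}^s,\qquad \operatorname{Dec}:\{0,1\}^s\times\mathcal H(\mathcal X)\to[0,\infty)
$$
such that every fixed pair $\mu,\nu\in\mathcal H(\mathcal X)$ satisfies
$$
\mathbb P\big(\mathcal W_p(\mu,\nu)\le \operatorname{Dec}(\operatorname{Enc}(\mu),\nu)\le D\,\mathcal W_p(\mu,\nu)\big)\ge 2/3 .
$$
We denote the smallest such $s$ by $\operatorname{size}_p(\mathcal X,D)$.

This is one-way communication with shared randomness, with no restriction on computation. A Siamese model with $K$ latent coordinates of $b$ bits each is a special case with $s=Kb$, whatever its architecture. The memory of a one-pass streaming algorithm is another.

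## 4. Main Results

Table 1 summarizes the principal cases.

**Table 1.** Bits needed to represent measures on $n$ ground points.

| Ground space | Distance | Distortion | Size | Result |
|---|---|---|---|---|
| Hamming or Euclidean cube | any $\mathcal W_p$ | any constant | $n^{1-o(1)}$, optimal exponent | Theorem 2 |
| Hamming cube | $\mathcal W_1$ | any $D$ | $\Omega(n^{c/D}/D)$ | Theorem 3 |
| Subset of $\mathbb R^3$ | $\mathcal W_2$ | any constant | at least $n^{1/2-o(1)}$ | Theorem 4 |

### 4.1 Lower Bounds in High Dimension

**Theorem 2 (Constant Distortion Requires Almost Linear Size).** *Fix $p,r,D\ge1$ and $\gamma\in(0,1)$. For all sufficiently large $d$, with $n=2^d$,*
$$
n^{1-\gamma}\le\operatorname{size}_p(\mathcal Q^d_r,D)\le n\lceil\log_2(n^4+1)\rceil .
$$

The proof gives a single distribution on pairs $(\mu,\nu)$ on which every smaller model errs with probability greater than $1/3$. Training on the data distribution therefore does not avoid the bound.

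The next result holds uniformly in $D$.

**Theorem 3 (Trade-Off for Growing Distortion).** *For all $p,r\ge1$ there is $c>0$ such that, for all $D\ge1$ and $n=2^d\ge2$,*
$$
\operatorname{size}_p(\mathcal Q^d_r,D)\ge c\,D^{-p}\,n^{c/D^{\max\{p,r\}}}.
$$

For $p=r=1$, polylogarithmic size thus forces $D=\Omega(\log n/\log\log n)$. Tree embeddings achieve $D=O(\log n)$.

### 4.2 Consequences for Three-Dimensional Point Clouds

**Theorem 4 (Polynomial Size Is Necessary in $\mathbb R^3$).** *For every $p>1$ there are $n$-point sets $\mathcal X_n\subset\mathbb R^3$ such that, for every fixed $D\ge1$,*
$$
\operatorname{size}_p(\mathcal X_n,D)\ge n^{\frac{2p-2}{3p-2}-o(1)}.
$$

As in Theorem 2, the exponent does not depend on $D$.

## 5. Outline of the Proofs of Main Results

We first hide the difference between the two measures behind a random background, as is done for linear sketches (Hosseini et al., 2019). Let $Q=4^d$ and $\Gamma=\mathbb Z_Q^V$, and let $B$ be uniform on $\Gamma$. For random vectors $\sigma,\sigma'\in\mathbb Z^V$ independent of $B$, set
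$$
\operatorname{Adv}_s(\sigma,\sigma')=\max_{F:\Gamma\to\{0,1\}^s}\operatorname{TV}\big((B,F(B+\sigma)),\,(B,F(B+\sigma'))\big).
$$
We call $(\sigma,\sigma')$ an *$(s,\Lambda)$-hard pair* if $|\sigma|,|\sigma'|\le2^d$ and, for some $\vartheta>0$,
$$
\mathbb P(\|\sigma\|_{\rm tr}\le\vartheta)\ge0.99,\qquad \mathbb P(\|\sigma'\|_{\rm tr}>\Lambda\vartheta)\ge0.99,\qquad \operatorname{Adv}_s(\sigma,\sigma')\le0.1 .
$$

**Lemma 5 (Hard Pairs Exclude Small Representations).** *Let $d\ge4$ and $\alpha=\min\{1,p/r\}$. If an $(s,D^p)$-hard pair exists, then $\operatorname{size}_p(\mathcal Q_r^d,D)>s$.*

Our hard pair comes from two graphs that look the same locally. In the first, almost all positive and negative vertices can be paired along edges. In the second, almost all positive vertices lie in a part that has few negative vertices.

**Lemma 6 (Twins with Different Transport Costs).** *For every $R\ge1$ and $\eta\in(0,1)$ there are $R$-twins $G,G'$ such that:*

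1. *$G$ has a matching covering at least a $1-\eta$ fraction of its vertices;*
2. *the vertices of $G'$ split into equal halves $U^+,U^-$ with no edges between them, and at least a $1-\eta$ fraction of $U^+$ is positive.*

This is a signed version of the locally indistinguishable graphs of Kuhn et al. (2016) and Kapralov et al. (2020). Our proof uses the degree-padding idea of the latter.

We next turn a signed graph $G=(U,E)$ into a random point cloud. Draw uniform points $y_u\in V$ for $u\in U$ and short steps $g_e$ for $e\in E$, all independent. For $\omega=(u,z)$ in $\Omega=U\times2^E$, put $\operatorname{sgn}(\omega)=\operatorname{sgn}(u)$ and
$$
x_\omega=\sum_{v\in\{u\}+\partial z}y_v+\sum_{e\in z}g_e,\qquad \theta_G=\sum_{\omega\in\Omega}\operatorname{sgn}(\omega)\mathbf 1_{x_\omega}. \tag{2}
$$
For an edge $e=\{u,v\}$, the points $x_{(u,z)}$ and $x_{(v,z+\{e\})}$ differ by $g_e$. Thus (2) places a cover of $G$ in $V$ with short edges. Such $\mathbb F_2$-covers were used for metric embeddings by Arzhantseva et al. (2012).

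A *lazy insertion* is a random vector equal to $0$ with probability $1/2$, and otherwise to $\mathbf 1_x$ for a uniform $x\in V$.

**Lemma 7 (Key Lemma: Short Codes Cannot Distinguish Twin Clouds).** *For all positive integers $t,w$ there is $R=R(t,w)$ with the following property. Let $G,G'$ be $R$-twins, let $L=|\Omega|$, and let $\xi$ be an independent sum of $tM$ lazy insertions. Then*
$$
\operatorname{Adv}_s(\xi+\theta_G,\ \xi+\theta_{G'})\le 2\cdot4^L\big((s/M)^{t/2}+N^t\lambda^w\big).
$$

To prove it, we expand the effect of inserting a cloud into finite differences. Terms containing $t$ almost independent points are small by a martingale inequality. The remaining terms cancel between the twins.

Theorem 2 follows by superposing about $M$ clouds and taking $t$ large. Cancellation of low orders plays a similar role in the hidden hypermatching problem of Verbin and Yu (2011). Theorem 3 uses a separate estimate for two-point clouds, which avoids the factor $4^L$. Theorem 4 uses the chains of closely spaced atoms introduced by Andoni et al. (2018).

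## 6. Limitations and Possible Improvements

Theorems 2 and 4 are asymptotic. Our twin graphs are very large, so the value of $n$ from which these bounds hold grows extremely quickly with $D$. It remains to determine how fast $D$ may grow while almost linear size is still necessary.

We do not know whether the exponent in Theorem 4 is optimal. Our arguments do not apply to the plane, or to $\mathcal W_1$ in fixed dimension. They also do not cover interactive protocols.

Finally, the results concern relative error. The hard measures share most of their mass, so they give no obstruction to a fixed additive accuracy.

## Appendix A. Proof Details

For $f:\Gamma\to\mathbb R$, write $\tau_xf(b)=f(b+\mathbf 1_x)$ and $T_\sigma f(b)=\mathbb Ef(b+\sigma)$. These operators commute and are contractions on $L_q(\Gamma)$, taken with the uniform probability measure. If $f_a$ is the indicator of $\{F=a\}$, then
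$$
\operatorname{Adv}_s(\sigma,\sigma')=\max_F\tfrac12\sum_a\|(T_\sigma-T_{\sigma'})f_a\|_1. \tag{3}
$$
Adding the same independent random vector to both arguments therefore cannot increase $\operatorname{Adv}_s$. For independent copies of $\theta$ and $\theta'$, replacing one summand at a time gives
$$
\operatorname{Adv}_s\Big(\xi+\sum_{i=1}^m\theta_i,\ \xi+\sum_{i=1}^m\theta_i'\Big)\le m\operatorname{Adv}_s(\xi+\theta,\ \xi+\theta'). \tag{4}
$$

### A.1 Proof of Lemma 5

**Step 1: Constructing the Measures.** Let $Z\in\{0,\dots,Q-1\}^V$. Give each point of $\pi^{-1}(x)$ the weight $(Q+Z_x)/n^4$, and spread the remaining mass evenly over $\ker\pi$. This defines $\mu_Z\in\mathcal H(\mathcal Q_r^d)$, because $2Qn\le n^4$ and $|\ker\pi|$ divides $n^4$. We claim that
$$
\mathcal W_p(\mu_Z,\mu_B)^p=|\ker\pi|\,n^{-4}\,\|Z-B\|_{\rm tr}\qquad\text{whenever }|Z-B|\le Q. \tag{5}
$$

The transport cost on the cube is the Hamming distance raised to the power $p/r\ge\alpha$. Testing against $\varphi\circ\pi$ gives the lower bound in (5).

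For the upper bound, take an optimal plan on $V$. It moves total mass at most $Q$. If $p>r$, split each move into unit steps along a geodesic. In either case, at most $Q$ units leave any point. Lift a move from $x$ to $y$ by translating $\pi^{-1}(x)$ onto $\pi^{-1}(y)$ with a vector of weight $\rho(x,y)$. Every cube point has weight at least $Q/n^4$, so these moves extend to a coupling in which all other mass stays in place. This proves (5).

**Step 2: Testing.** Choose $\sigma$ or $\sigma'$ by a fair coin, and add it to $B$ modulo $Q$ to obtain $Z$. Some coordinate wraps around with probability at most $2^d/Q=2^{-d}$.

Suppose an $s$-bit representation exists. By (5), thresholding $\operatorname{Dec}(\operatorname{Enc}(\mu_Z),\mu_B)$ recovers the coin with probability at least $2/3-0.01-2^{-d}>0.55$. The same holds for some fixed choice of the two maps. But $\operatorname{Adv}_s\le0.1$ limits every such test to probability $0.55$. ∎

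### A.2 Proof of Lemma 6

Define colors recursively: $c_0$ is constant, and $c_{i+1}(v)$ is the multiset of the colors $c_i$ of the neighbors of $v$. Parallel edges count with multiplicity. By induction, $c_{i+1}(v)$ determines $c_i(v)$.

If the girth exceeds $2R+1$, then $c_R(v)$ and $\operatorname{sgn}(v)$ determine the $R$-neighborhood of $v$. Indeed, an isomorphism can be built outward from the root, matching children by color after removing the color of the parent.

**Step 1: Padding Degrees.** Let $H$ be bipartite with maximum degree $\Delta$. Take $K$ disjoint copies of $H$. For each vertex $v$ of $H$, add $\Delta-\deg v$ new vertices and join each of them to all $K$ copies of $v$. The padded graph is bipartite, and at most a $\Delta/K$ fraction of its vertices are new.

We claim that if $c_i(v)=c_i(v')$ in $H$, then the copies of $v$ and $v'$ have the same color $c_{i+1}$ after padding, and so do the new vertices attached to them.

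For $i=0$, all copies have degree $\Delta$ and all new vertices have degree $K$. Next suppose $c_{i+1}(v)=c_{i+1}(v')$. Then $v$ and $v'$ have the same degree, the same color $c_i$, and the same multiset of neighboring colors $c_i$. By the induction hypothesis, their copies have the same multiset of neighboring colors $c_{i+1}$ after padding. So do the attached new vertices. This proves the claim.

Start with a large star and pad $R$ times, with $K$ sufficiently large each time. In the resulting graph $H$, all copies of vertices of the star have the same color $c_R$. Copies of leaves form at least a $1-\eta$ fraction of $H$. Give their side of the bipartition the sign $+$.

**Step 2: Switching Edges.** Let $\bar H$ be a copy of $H$ with reversed signs, and put $G'=H\sqcup\bar H$. For every copy $\{a,b\}$ of a star edge, with $a$ the leaf, replace
$$
\{a,b\},\ \{\bar a,\bar b\}\qquad\text{by}\qquad\{a,\bar a\},\ \{b,\bar b\}.
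$$
Call the resulting signed multigraph $G$. The edges $\{a,\bar a\}$ form the required matching. Each switch replaces a neighbor by a vertex with the same color $c_R$ in $G'$. By induction on $i\le R$, every vertex has the same color $c_i$ in $G$ and $G'$.

**Step 3: Increasing the Girth.** Replace a graph $(U,E)$ by its cover on $U\times2^E$, in which $(u,z)$ is joined to $(v,z+\{e\})$ for each edge $e$ between $u$ and $v$. This preserves colors, signs and properties 1 and 2. The covering degree is the same for $G$ and $G'$.

A cycle in the cover projects to a closed non-backtracking walk that uses each edge an even number of times. The support of this walk contains a cycle, so the girth at least doubles. Repeat until it exceeds $2R+1$. ∎

### A.3 Proof of the Key Lemma

Write $\beta=N^t\lambda^w$ and $q=1+1/s$. Let $T$ be the operator of one lazy insertion and put $P=T^M$, so that $T_\xi=P^t$.

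**Step 1: Independent Differences Are Small.** We use the inequality of Ricard and Xu (2016): for $1<q\le2$ and every conditional expectation,
$$
\|\mathbb E[X|\mathcal F]\|_q^2+(q-1)\|X-\mathbb E[X|\mathcal F]\|_q^2\le\|X\|_q^2 .
$$
Apply it along the martingale $T^{M-i}f(B+\xi_1+\dots+\xi_i)$, $0\le i\le M$, where the $\xi_i$ are lazy insertions. The squared $L_q$ norms of its $M$ increments sum to at most $s\|f\|_q^2$.

By translation invariance and Jensen's inequality, the $i$th increment has norm at least
$$
\tfrac12\mathbb E_x\|(\tau_x-T)T^{M-i}f\|_q+\tfrac12\|(I-T)T^{M-i}f\|_q\ \ge\ \tfrac12\mathbb E_x\|(\tau_x-I)Pf\|_q .
$$
Hence $\mathbb E_x\|(\tau_x-I)Pf\|_q\le2\sqrt{s/M}\,\|f\|_q$. Iterating with independent uniform points $x_1,\dots,x_t$ gives
$$
\mathbb E\Big\|\prod_{i=1}^t(\tau_{x_i}-I)P^tf\Big\|_1\le2^t(s/M)^{t/2}\|f\|_q. \tag{6}
$$

**Step 2: Free Tuples Are Almost Independent.** Consider a tuple $\vec\omega=(\omega_1,\dots,\omega_j)$ with $j\le t$ and $\omega_i=(u_i,z_i)$. For $J\subseteq[j]$, put $z_J=\sum_{i\in J}z_i$.

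Call a nonempty set $J$ a *relation* if $\partial z_J=\sum_{i\in J}\{u_i\}$, and a *short relation* if in addition $|z_J|\le w$. A tuple is *free* if it has no short relation. A single point is always free, since boundaries have even size.

Let $E_0\subseteq E$ and $\chi_1,\dots,\chi_j\in V$. Put $\chi^e=\sum_{i:\,e\in z_i}\chi_i$. For each coordinate $c\in[k]$, put $J_c=\{i:(\chi_i)_c=1\}$. Averaging over the $y_v$ and the remaining $g_e$ in (2) gives
$$
\begin{aligned}
&\mathbb E\Big[(-1)^{\sum_i\langle\chi_i,x_{\omega_i}\rangle}\,\Big|\,(g_e)_{e\in E_0}\Big]\\
&\qquad=\mathbb 1[\text{every nonempty }J_c\text{ is a relation}]\prod_{e\in E_0}(-1)^{\langle\chi^e,g_e\rangle}\prod_{e\notin E_0}\widehat g(\chi^e).
\end{aligned} \tag{7}
$$
Note that $\chi^e\ne0$ whenever $e\in z_{J_c}$.

Take $E_0=\emptyset$. For a free tuple, (1) and (7) bound every nontrivial Fourier coefficient by $\lambda^w$. By Fourier inversion, the law of $(x_{\omega_i})_{i\le j}$ is within $\beta$ of uniform in $\ell_1$.

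**Step 3: Matching Tuples of Vertices.** Set $R_t=2w$, $R_j=3R_{j+1}+1$ and $R=R_0$. For each $j\le t$ there is a bijection between $j$-tuples of vertices of $G$ and of $G'$ under which the $R_j$-neighborhoods are isomorphic. This is Hanf's locality argument (Libkin, 2004, Chapter 4), which we recall.

The case $j=0$ is trivial. Suppose $\vec u$ and $\vec u'$ correspond through an isomorphism $\phi$, and put $h=R_{j+1}$. Match the vertices within distance $2h+1$ of the two tuples using $\phi$. This preserves their $h$-neighborhood types. Since the graphs are twins, the remaining vertices can also be matched by $h$-neighborhood type.

For a vertex of the first kind, $\phi$ restricts to an isomorphism for the extended tuple. For a vertex of the second kind, its $h$-neighborhood neither meets nor is adjacent to that of $\vec u$, so the two isomorphisms combine. This completes the induction.

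**Step 4: Matching Tuples of Cloud Points.** Fix corresponding tuples $\vec u,\vec u'$ and an isomorphism $\phi$ of their $2w$-neighborhoods. Extend its action on edges to a bijection of the full edge sets, and use this bijection to identify them. Match $(u_i,z_i)_{i\le j}$ with $(u_i',z_i)_{i\le j}$. As $\vec u$ varies, this defines a bijection between $j$-tuples of cloud points.

Let $U_0$ and $E_0$ be the vertices and edges of the $w$-neighborhood of $\vec u$. Suppose that $J$ is a relation in $G$ and that $z_J$ has at most $w$ edges outside $E_0$. A component of $z_J$ that misses $U_0$ has only even degrees. It would contain a cycle with more than $w$ edges outside $E_0$, which is impossible. Every component therefore meets $U_0$, and so $z_J$ lies in the $2w$-neighborhood. Applying $\phi$ shows that $J$ is a relation in $G'$. The same argument works with the graphs interchanged.

In particular, free tuples correspond to free tuples. Moreover, the two products in (7) are identical for $G$ and $G'$. If the indicators differ, then some $z_{J_c}$ has more than $w$ edges outside $E_0$, and the last product is at most $\lambda^w$. Consequently the laws of
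$$
\big((x_{\omega_i})_{i\le j},\ (g_e)_{e\in E_0}\big) \tag{8}
$$
in the two graphs differ by at most $\beta$ in $\ell_1$.

**Step 5: Matching Closures.** For a free tuple $\vec\omega$, let $\operatorname{cl}(\vec\omega)$ be the set of $\omega\in\Omega$ for which $(\vec\omega,\omega)$ is not free. It contains every $\omega_i$ and grows when the tuple is extended.

Explicitly, $\omega=(u,z)$ belongs to the closure exactly when, for some $J\subseteq[j]$,
$$
z=z_J+\zeta,\qquad |\zeta|\le w,\qquad \partial\zeta=\{u\}+\sum_{i\in J}\{u_i\}.
$$
Such a set $\zeta$ is a forest. Each of its components has at least two leaves, so it contains some $u_i$. Hence $\zeta\subseteq E_0$ and $u\in U_0$.

It follows that $(u,z)\mapsto(\phi(u),z)$ is a sign-preserving bijection between the closures of corresponding tuples. It also matches the closures of their initial segments. In both graphs,
$$
x_\omega=\sum_{i\in J}x_{\omega_i}+\sum_{e\in\zeta}g_e .
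$$
The positions of all points in the closure are therefore the same function of (8). Their joint laws differ by at most $\beta$ in $\ell_1$.

**Step 6: Expanding and Cancelling.** We have
$$
T_{\theta_G}=\sum_{S\subseteq\Omega}\mathbb E\Delta_S,\qquad \Delta_S=\prod_{\omega\in S}\big(\tau_{x_\omega}^{\operatorname{sgn}(\omega)}-I\big).
$$
Each $\Delta_S$ has norm at most $2^L$ on $L_1(\Gamma)$.

Given $S$, build a random free tuple by choosing $\omega_{i+1}$ uniformly from $S\setminus\operatorname{cl}(\omega_1,\dots,\omega_i)$. Stop when this set is empty or $t$ points have been chosen. Then
$$
T_{\theta_G}=\sum_{S,\vec\omega}\mathbb P(\vec\omega\mid S)\,\mathbb E\Delta_S, \tag{9}
$$
and the coefficients sum to $2^L$.

A free tuple of length $j<t$ occurs precisely when its entries lie in $S$ and $S\subseteq\operatorname{cl}(\vec\omega)$. Its coefficient is
$$
\prod_{i=0}^{j-1}\big|S\setminus\operatorname{cl}(\omega_1,\dots,\omega_i)\big|^{-1}.
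$$
Steps 4 and 5 match these terms with those for $G'$. Matched terms have equal coefficients, and their operators differ by at most $2^L\beta$ in norm.

For a tuple of length $t$, keep its $t$ factors in $\Delta_S$ and bound the others by $2^{L-t}$. Signs do not matter, because $\tau_x^{-1}-I=-\tau_x^{-1}(\tau_x-I)$. Step 2 and (6) give
$$
\|\mathbb E\Delta_SP^tf\|_1\le2^L\big((s/M)^{t/2}\|f\|_q+\beta\|f\|_1\big).
$$
Subtracting the two expansions (9), we obtain
$$
\|(T_{\theta_G}-T_{\theta_{G'}})P^tf\|_1\le4^L\big(2(s/M)^{t/2}\|f\|_q+3\beta\|f\|_1\big).
$$
Finally, $\sum_a\|f_a\|_1=1$, and Hölder's inequality gives $\sum_a\|f_a\|_q\le2^{s(1-1/q)}\le2$. The lemma follows from (3). ∎

### A.4 Proof of Theorem 2

The upper bound is obtained by listing the weights. We construct a hard pair for the lower bound.

**Step 1: Choosing Parameters.** Take $\kappa=\gamma/4$, $\alpha=\min\{1,p/r\}$ and $\Lambda=D^p$. Set
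$$
\eta=\frac{\delta^\alpha}{1300\Lambda},\qquad \varepsilon=\eta^{1/\alpha}. \tag{10}
$$
Let $t=\lceil2/\kappa\rceil$ and $w=\lceil(t+1)/(\varepsilon\delta)\rceil$, so that $N^t\lambda^w\le2^{-d}$. Apply Lemma 6 with $R(t,w)$ and $\eta$. The graphs $G,G'$, and hence $L$, do not depend on $d$. Put
$$
m=\lceil2^{(1-3\kappa)d}\rceil,\qquad M=\lfloor\eta m/t\rfloor,\qquad s=\lfloor2^{(1-4\kappa)d}\rfloor .
$$
Let $\sigma$ be the sum of $tM$ lazy insertions and $m$ copies of $\theta_G$, all independent. Define $\sigma'$ in the same way from $G'$. For large $d$, both have $\ell_1$ norm at most $2^d$.

Since $s/M=O(2^{-\kappa d})$, the Key Lemma and (4) give
$$
\operatorname{Adv}_s(\sigma,\sigma')=O(m2^{-d})=o(1).
$$

**Step 2: The First Cost Is Small.** The matching of $G$ pairs all but $\eta L$ points of each cloud. The two points of a pair have opposite signs and differ by a short step. By (1) and concavity,
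$$
\mathbb E\|\sigma\|_{\rm tr}\le\tfrac12mL(\varepsilon d)^\alpha+\eta mLd^\alpha+tMd^\alpha\le3\eta mLd^\alpha .
$$
Thus $\|\sigma\|_{\rm tr}\le\vartheta:=300\eta mLd^\alpha$ with probability at least $0.99$.

**Step 3: The Second Cost Is Large.** Let $Y$ consist of $0$ and all positions $x_{(u,z)}$ with $u\in U^-$, over all $m$ copies of $\theta_{G'}$.

The difference between a point over $U^+$ and any one of these positions is uniform on $V$. Within a single copy, this holds because its expression in (2) contains an odd number of the variables $y_v$ with $v\in U^+$. In the other cases it follows from independence and the uniformity of each $x_\omega$.

A point over $U^+$ therefore lies within $\delta d$ of $Y$ with probability at most
$$
(mL+1)2^{\kappa d}/N=O(2^{-\kappa d}).
$$
By Markov's inequality, with probability $1-o(1)$ at most an $\eta$ fraction of these points do so.

Test against $\varphi(x)=\min\{\rho(x,Y),\delta d\}^\alpha$. Points over $U^-$ contribute zero, and lazy insertions contribute nonnegatively. Hence, on this event,
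$$
\|\sigma'\|_{\rm tr}\ge(1-3\eta)\frac{mL}2(\delta d)^\alpha\ge\frac{mL}4(\delta d)^\alpha>\Lambda\vartheta .
$$
The pair is $(s,\Lambda)$-hard for large $d$, and Lemma 5 completes the proof. ∎

### A.5 Proof of Theorem 3

Let $x,y\in V$ be uniform and let $g$ be a short step, all independent. Put
$$
\theta=\mathbf 1_x-\mathbf 1_{x+g},\qquad \theta'=\mathbf 1_x-\mathbf 1_y,\qquad \xi=\sum_{i=1}^M\mathbf 1_{x_i}-\sum_{i=1}^{2M}\mathbf 1_{y_i},
$$
where the $x_i,y_i$ are further independent uniform points. We first show that, for $M\ge s$ and an absolute constant $C$,
$$
\operatorname{Adv}_s(\xi+\theta,\ \xi+\theta')\le C\big((s/M)^{3/2}+\sqrt\lambda\big). \tag{11}
$$

We use natural logarithms and two standard facts. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Also, $\|\sqrt f-\sqrt{f'}\|_2^2\le\operatorname{KL}(f\|f')$ for probability densities.

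**Step 1: Obtaining Conditional Independence.** This step is the conditioning argument used in correlation rounding (Raghavendra and Tan, 2012). Fix $F$ and put $A=F(B+\xi)$. Independence and symmetry of the $x_i$ give
$$
I(x_1;y_1,\dots,y_{2M}\mid A,B)\le I(x_1;A\mid B,y_1,\dots,y_{2M})\le s/M.
$$
By the chain rule, some $j\in(M,2M]$ satisfies
$$
I(x_1;y_j\mid A,B,y_{j+1},\dots,y_{2M})\le s/M^2.
$$
Absorb the conditioned points into the uniform background. From now on let $A=F(B+\sum_{i\le M}\mathbf 1_{x_i}-\sum_{i\le j}\mathbf 1_{y_i})$. By symmetry,
$$
I(x_1;y_1\mid A,B)\le s/M^2,\qquad I(x_1,y_1;A\mid B)\le2s/M. \tag{12}
$$
Let $\xi_0$ be the new signed sum with $x_1$ and $y_1$ omitted. By (3), it suffices to prove the bound in (11) for this $F$ with $\xi_0$ in place of $\xi$.

**Step 2: Taking Square Roots.** Define
$$
\Phi_a=\sqrt{T_{\xi_0}f_a},\qquad h(b,a,x,y)=\Phi_a(b+\mathbf 1_x-\mathbf 1_y).
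$$
Let $\|\cdot\|$ be the $L_2$ norm for counting measure in $a$ and independent uniform $b,x,y$. Then $\|h\|=1$.

Put $\psi(b,a)=\mathbb P(A=a\mid B=b)$. Let $u$ and $v$ be the square roots of the conditional densities of $x_1$ and $y_1$ given $(B,A)=(b,a)$. By (12),
$$
\|h-\sqrt\psi\|^2\le2s/M,\qquad \|h-\sqrt\psi\,uv\|^2\le s/M^2.
$$
Conditioning on an event of probability $\psi$ creates relative entropy $\ln(1/\psi)$. By superadditivity and symmetry, both $\mathbb E_x(u-1)^2$ and $\mathbb E_y(v-1)^2$ are at most $\ln(1/\psi)/M$. Furthermore, $\sum_a\psi\ln^2(1/\psi)\le5s^2$, because $\mathbb P(\ln(1/\psi)>s+z\mid B)\le e^{-z}$ for $z\ge0$.

For fixed $(b,a)$, take the orthogonal decomposition
$$
h=h_0+h_1(x)+h_2(y)+h_{12}(x,y),
$$
where each term has mean zero in each displayed variable. The projection onto the last component takes the same value on $uv$ and on $(u-1)(v-1)$. The preceding estimates therefore give
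$$
\|h_1\|^2+\|h_2\|^2\le\frac{2s}M,\qquad \|h_{12}\|\le\frac{\sqrt s+\sqrt5\,s}M\le\frac{4s}M. \tag{13}
$$

**Step 3: Passing to Correlated Points.** Let $\mathbb E_*$ and $\|\cdot\|_*$ refer to the law $y=x+g$ in place of independent $x,y$. By (1), the covariance of a function of $x$ and a function of $y$ under this law is at most $\lambda$ times the product of their standard deviations in absolute value.

Expand $\Phi_a$ in the characters $\chi$ of $\Gamma$, and put $c_\chi(x)=\chi(\mathbf 1_x)-\mathbb E_y\chi(\mathbf 1_y)$. Then
$$
h_{12}=\sum_\chi\widehat\Phi_a(\chi)\chi(b)\,c_\chi(x)\overline{c_\chi(y)},\qquad \sum_{a,\chi}|\widehat\Phi_a(\chi)|^2=1 .
$$
The variances of $c_\chi$ and $|c_\chi|^2$ are at most $1$ and $4$. Parseval's identity yields
$$
\|\mathbb E_*h_{12}\|\le\lambda,\qquad \|h_{12}\|_*^2\le\|h_{12}\|^2+4\lambda. \tag{14}
$$

The two conditional probabilities of the message $a$ differ by
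$$
\mathbb E_*h^2-\mathbb E_{x,y}h^2=2\mathbb E_*[h_1h_2]+2h_0\mathbb E_*h_{12}+2\mathbb E_*[(h_1+h_2)h_{12}]+\mathbb E_*h_{12}^2-\mathbb E_{x,y}h_{12}^2 .
$$
Take absolute values, sum over $a$ and average over $b$. By Cauchy–Schwarz, (13) and (14), the result is at most
$$
8\lambda+4\sqrt{s/M}\,\big(4s/M+2\sqrt\lambda\big)+32(s/M)^2 .
$$
This proves (11).

**Step 4: Constructing the Hard Pair.** Take $\kappa=1/4$, and define $\alpha,\Lambda,\eta,\varepsilon$ as in (10). Let $M=\lceil Ks^3/\eta^2\rceil$ and $m=\lceil M/\eta\rceil$, where $K$ is a large absolute constant. Let $\sigma$ and $\sigma'$ be $\xi$ plus $m$ independent copies of $\theta$ and $\theta'$, respectively.

Suppose $1\le s\le c_0\eta e^{\varepsilon\delta d/3}$, so that $m\le4Kc_0^3e^{\varepsilon\delta d}$. Choose $K$ large and then $c_0$ small. By (4) and (11), we have $\operatorname{Adv}_s(\sigma,\sigma')\le0.1$. We may also ensure that $d\ge4$, $5m\le2^d$ and $m^22^{-d/2}\le0.01$.

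Now $\mathbb E\|\sigma\|_{\rm tr}\le(m\eta+3M)d^\alpha\le4m\eta d^\alpha$, so we take $\vartheta=400m\eta d^\alpha$. Except with probability $m^22^{-d/2}$, every positive point in the copies of $\theta'$ is farther than $\delta d$ from every negative one. In that case,
$$
\|\sigma'\|_{\rm tr}\ge m(\delta d)^\alpha-3Md^\alpha>\Lambda\vartheta .
$$
Lemma 5 gives $\operatorname{size}_p(\mathcal Q_r^d,D)\ge c_0\eta e^{\varepsilon\delta d/3}$, which is trivial when the right side is below $1$. Since $p/\alpha=\max\{p,r\}$, this is the stated bound. ∎

### A.6 Proof of Theorem 4

**Step 1: Drawing the Cube in $\mathbb R^3$.** Let $d\ge2$ and $J=2^{\lceil d/2\rceil}$. Give the cube vertices distinct addresses $(i_x,j_x)\in[J]^2$, and orient the edges arbitrarily. Greedily color the edges with $2dJ$ colors so that edges $x\to y$ of the same color have distinct values of $j_x$ and distinct values of $i_y$.

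Represent $x$ by the column $\{(2i_x,2j_x)\}\times[0,4dJ+1]$. Represent an edge $x\to y$ of color $h$ by the path
$$
\begin{aligned}
&(2i_x,2j_x,2h)\to(2i_x,2j_x+1,2h)\to(2i_y+1,2j_x+1,2h)\\
&\quad\to(2i_y+1,2j_x+1,2h+1)\to(2i_y+1,2j_y,2h+1)\to(2i_y,2j_y,2h+1).
\end{aligned}
$$
These lattice paths are disjoint and meet columns only at their ends.

Dilate the drawing by $d$, and remove an open unit interval from the middle of the vertical segment of each path. This leaves one tree for each cube vertex, of length at most $\ell=O(d^2J)$. Trees of adjacent vertices are at distance $1$. All other pairs of trees are at distance at least $d$.

**Step 2: Placing Atoms.** Place points along the trees at spacing at most $\ell^{-1/(p-1)}$, including all leaves, corners and branch points. Choose a root in each tree. The resulting set $Y$ has size
$$
O\big(2^d\ell^{p/(p-1)}\big)\le C_p\,d^{2p/(p-1)}\,2^{d(3p-2)/(2p-2)}, \tag{15}
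$$
where $C_p\ge1$.

Along a path within one tree, the $p$th powers of the step lengths sum to at most $1$. The roots for $x$ and $y$ are therefore joined by a chain of distinct points for which this sum is at most $3\|x-y\|_1$. Conversely, a jump between their trees has $p$th-power length at least $\|x-y\|_1$.

**Step 3: Transferring the Lower Bound.** For large $n$, choose the largest $d$ for which the right side of (15) is at most $n$. Then $2^d=n^{(2p-2)/(3p-2)-o(1)}$ and $2^d\le n^{2/3}$. Enlarge $Y$ arbitrarily to an $n$-point set $\mathcal X_n$.

Put $a=2^{4d}/n^4$. For $\mu\in\mathcal H(\mathcal Q_1^d)$, define $\tilde\mu\in\mathcal H(\mathcal X_n)$ by placing mass $a$ at every point of $Y$, additional mass $a\mu(x)$ at the root for $x$, and the remaining mass at a fixed point of $Y$. We claim that
$$
a\,\mathcal W_1(\mu,\nu)\le\mathcal W_p(\tilde\mu,\tilde\nu)^p\le3a\,\mathcal W_1(\mu,\nu).
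$$
For the first inequality, extend a $1$-Lipschitz function on the cube to be constant on each tree, and apply duality. For the second, route an optimal cube plan along the chains of Step 2. Each point passes on mass at most $a$, which it already holds, so all steps can be made simultaneously in one coupling.

Thus $\operatorname{size}_p(\mathcal X_n,D)\ge\operatorname{size}_1(\mathcal Q_1^d,3D^p)$. Theorem 2 completes the proof. ∎
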